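\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Eh}{\widehat{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sample Size Lower Bounds for the ISA Separation Theorem\\ with Thin-Shell Spherical Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Separation Theorem of Szab\'o, P\'oczos and L\H{o}rincz reduces Independent Subspace Analysis (ISA) of
spherical sources to 1-dimensional Independent Component Analysis (ICA) and a permutation. We bound the
statistical cost of this reduction from below. Take a fixed number of spherical sources of large dimension $d$
with concentrated norms, for example log-concave ones, and $N\ge Cd^2$ samples. With probability $0.99$,
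\emph{every} solution of the ICA estimating equations has error at least $c\min\{1,d^3/N\}$ after the best
permutation. The nonlinearities may be fitted to the data within a fixed finite-dimensional space of odd
nonlinear functions with five bounded derivatives. In contrast, a direct polynomial-time method has error
$O(d^2/N)$ if the variances of the squared norms differ from the Gaussian value by a constant factor. We also
find the sharp constant as $N\to\infty$. Over identically distributed log-concave spherical sources of finite
Fisher information and regular even contrasts, the supremum of the efficiency of the two-step procedure is
$(6+o(1))/d$.
\end{abstract}

\section{Introduction}
Independent Component Analysis (ICA) \cite{comon} estimates independent scalar sources from a linear mixture.
Most of its cost functions are sums over the outputs, each term depending on the distribution of a single
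output. The sum of the marginal entropies is the basic example, and FastICA \cite{fastica} optimizes an
approximation of it. In Independent Subspace Analysis (ISA) \cite{cardoso98,hh} the independent sources are
$d$-dimensional vectors.

Cardoso \cite{cardoso98} suggested solving ISA by running ICA and then grouping the outputs. Szab\'o, P\'oczos
and L\H{o}rincz \cite{spl06} justified this two-step procedure under an entropy inequality. They showed that
spherical sources, and hence whitened elliptical ones, satisfy the inequality in every dimension. Their
Separation Theorem underlies many later algorithms \cite{spl12}. The theorem concerns exact distributions, but
it was motivated by experiments in which the two steps did at least as well as direct ISA solvers. It is
natural to ask whether the theorem can be strengthened to say that little is lost on finite samples.

Several related questions have been studied. For $d=1$, asymptotic variances and the Cram\'er--Rao bound are
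given in \cite{tko}, and the sample complexity for many sources in \cite{auddy}. The poor scaling of the
FastICA iteration from a random start is analyzed in \cite{ricci}; our lower bound holds for every
initialization. The closest work is that of Lahat, Cardoso and Messer \cite{lahat}, who computed the asymptotic
loss caused by a 1-dimensional first step in a second-order model with nonstationary sources. We know of no
earlier lower bound, growing with $d$, on the loss in the i.i.d.\ model of \cite{spl06}.

We show that the strengthening fails for the spherical sources of \cite{spl06}. The number of sources is fixed
throughout.
\begin{enumerate}
\item For thin-shell spherical sources, large $d$ and $N\ge Cd^2$ samples, all solutions of the ICA equations
have error $\Omega(\min\{1,d^3/N\})$ with probability $0.99$. The nonlinearities are chosen freely from a fixed
admissible space, as defined in Section~\ref{sec:ica} (Theorem~\ref{thm:lower}).
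\item Under a variance condition that excludes the Gaussian, a spectral method has error $O(d^2/N)$ on the same
sources (Theorem~\ref{thm:direct}). So for $d^2\ll N\le d^3$ its error tends to zero, and that of the two-step
procedure does not.
\item For identically distributed log-concave spherical sources of finite Fisher information, no regular even
contrast has asymptotic efficiency above $(6+o(1))/d$. The constant is attained by the density
$\propto e^{-\sqrt{d+1}\|\mb x\|}$, which is the source model of \cite{hh} (Theorem~\ref{thm:six}).
\end{enumerate}
The underlying phenomenon, that projections of thin-shell vectors are nearly Gaussian, is classical \cite{df}.
The difficulty is that ICA can also rotate freely inside each subspace. This gives it about $d^2/2$ parameters
per source with which to fit the sampling noise.

Section~\ref{sec:model} describes the model and the ICA equations. The lower bound is proved in
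Section~\ref{sec:lower}. Section~\ref{sec:cost} compares it with direct estimation and determines the sharp
constant. Section~\ref{sec:concl} concludes.

\section{The ISA Model}\label{sec:model}
\subsection{The ISA Equations and the Error}
There are $M\ge2$ independent white spherical sources of dimension $d\ge2$,
\begin{equation}
\mb s^m=\sqrt d\,r_m\bm\theta^m,\qquad E[r_m^2]=1,
\end{equation}
where $\bm\theta^m$ is uniform on the unit sphere and independent of $r_m\ge0$. Put $D=Md$ and
$\mb s=[\mb s^1;\ldots;\mb s^M]$. As in \cite{spl06}, the observation $\mb z=\mb{As}$ is white, so $\mb A$
belongs to the orthogonal group $\mathcal O^D$. We see $N$ independent copies of $\mb z$, and $\Eh$ denotes the
sample mean. All procedures below are equivariant, so we take $\mb A=\mb I$ in their analysis.

A separation matrix $\mb W$ has rows $\mb w_i=[\mb w_i^1;\ldots;\mb w_i^M]$ and outputs
$y_i=\ip{\mb w_i}{\mb s}$. Its \emph{error} is
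\begin{equation}
\Err(\mb W):=\min_\pi\frac1D\sum_{i=1}^D\sum_{m\ne\pi(i)}\|\mb w_i^m\|^2,
\end{equation}
where $\pi$ assigns $d$ outputs to each source. This is the mean power that an output receives from the wrong
sources, after the best possible permutation step.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For random variables,
$\|\cdot\|_p$ is the $L^p$ norm. The variable $Z$ is standard normal.

\subsection{The Thin-Shell Assumption}
The sources are called \emph{thin-shell}, with constant $K$, if
\begin{equation}\label{eq:shell}
E|r_m^2-1|^8\le Kd^{-4}\qquad(m=1,\ldots,M).
\end{equation}
The uniform distribution on a sphere is an example. By the following standard lemma, log-concave spherical
sources of large dimension are thin-shell with an absolute constant $K$.

\begin{lemma}\label{lem:lc}
Let $\sqrt d\,r\bm\theta$ be white and log-concave. Let $\mu$ be the density of $r$ and let $r_0$ be its mode.
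If $\lambda\ge1$ and $t\ge r_0$, or if $0<\lambda\le1$ and $t\le r_0$, then
\begin{equation}\label{eq:mode}
\mu(\lambda t)\le(\lambda e^{1-\lambda})^{d-1}\mu(t).
\end{equation}
For large $d$, uniformly in the source,
\begin{equation}\label{eq:mom}
r_0=1+O(d^{-1/2}),\qquad E|r-1|^k\le C_kd^{-k/2},\qquad E(r-1)^2\le1/d.
\end{equation}
\end{lemma}
\begin{proof}
We have $\mu(t)=t^{d-1}e^{-V(t)}$ with $V$ convex, and $(d-1)/r_0$ is a subgradient of $V$ at $r_0$. In both
cases this gives $V(\lambda t)\ge V(t)+(\lambda-1)(d-1)$, which is \eqref{eq:mode}. By integration, the tail of
$r/r_0$ beyond $\lambda$, on either side of $1$, has probability at most
$\lambda(\lambda e^{1-\lambda})^{d-1}$. Hence $E|r/r_0-1|^k\le C_kd^{-k/2}$, and $E[r^2]=1$ gives the first two
claims of \eqref{eq:mom}. Finally, densities of this form satisfy $\mathrm{Var}(r)\le(Er)^2/d$ \cite{bobkov}.
Thus $Er\ge(1+1/d)^{-1/2}$ and $E(r-1)^2=2-2Er\le1/d$. \qed
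\end{proof}

\subsection{The ICA Equations}\label{sec:ica}
\begin{definition}
An \emph{admissible space} $\G$ is a finite-dimensional linear space of odd $C^5$ functions with bounded
derivatives of orders $1,\ldots,5$, which contains no nonzero linear function. A matrix
$\mb W\in\mathcal O^D$ is an \emph{ICA solution} if there are nonzero $g_1,\ldots,g_D\in\G$ for which one of
the following systems holds:
\begin{align}
\Eh[g_i(y_i)y_j]&=\Eh[g_j(y_j)y_i]&&\text{for all }i<j,\label{eq:sym}\\
\Eh[g_i(y_i)y_j]&=0&&\text{for all }i<j.\label{eq:defl}
\end{align}
The functions $g_i$ may depend on the sample in any way.
\end{definition}

To see what this covers, let $G_1',\ldots,G_k'$ be a basis of $\G$, and estimate the entropy of $y_i$ by a
differentiable function $\Psi_i(\Eh G_1(y_i),\ldots,\Eh G_k(y_i))$. A stationary point of the sum of these
estimates on $\mathcal O^D$ satisfies \eqref{eq:sym}, provided that no $\nabla\Psi_i$ vanishes there.
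Extracting the outputs one at a time gives \eqref{eq:defl}. In particular, the definition includes symmetric
and deflationary FastICA with $\tanh x$ or $xe^{-x^2/2}$.

We write both systems in one form. Give $\G$ the norm $\|g(Z)\|_2$. In \eqref{eq:sym}, order the rows by
decreasing norm of $g_i$, and divide equation $(i,j)$ by the norm of $g_i$. Either system becomes
\begin{equation}\label{eq:v}
\Eh[\mb v]=\mb 0,\qquad v_{ij}:=g_i(y_i)y_j-\omega_{ij}g_j(y_j)y_i\quad(i<j),
\end{equation}
where now the $g_i$ have norm $1$ and $\omega_{ij}=\lambda_i\cdots\lambda_{j-1}$ with $\lambda_l\in[0,1]$.
Let $\tau=(g_1,\ldots,g_D,\lambda_1,\ldots,\lambda_{D-1})$ and $n=D(D-1)/2$. The \emph{noise} in the equations
is
\begin{equation}
\bm\xi(\mb W,\tau):=\Eh[\mb v]-E[\mb v]\in\R^n.
\end{equation}

\section{The Lower Bound}\label{sec:lower}
At an ICA solution the noise cancels the signal $E[\mb v]$. We show that the signal is small when the error is
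small, and that the noise is then too large to cancel it. The combination of a net with a small ball estimate
is borrowed from random matrix theory \cite{rv}.

In this section the sources are thin-shell. Constants $c,C>0$ depend only on $M$, $K$ and $\G$, and may change
from line to line. We begin with the signal.

\begin{lemma}\label{lem:signal}
If $g\in\G$ has norm $1$ and $\|\mb w\|\le2$, then
\begin{equation}\label{eq:kappa}
E[g(\ip{\mb w}{\mb s})\mb s^m]=\kappa_m\mb w^m,\qquad|\kappa_m-Eg'(\|\mb w\|Z)|\le C/d.
\end{equation}
Consequently, for all $\mb W\in\mathcal O^D$ and all $\tau$,
\begin{equation}\label{eq:signal}
\|E[\mb v]\|\le\frac Cd\sqrt{D\,\Err(\mb W)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\vartheta_k$ be one coordinate of a uniform unit vector in $\R^k$. Its density is proportional to
$(1-x^2)^{(k-3)/2}$, so integration by parts gives
\begin{equation}\label{eq:parts}
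E[\vartheta_kf(\vartheta_k)]=\tfrac1kEf'(\vartheta_{k+2}).
\end{equation}
By \eqref{eq:parts}, the function $t\mapsto Ef(\sqrt{kt}\,\vartheta_k)$ has derivative
$\frac12Ef''(\sqrt{kt}\,\vartheta_{k+2})$, and its second derivative is bounded by
$\frac14\sup|f^{(4)}|$. Let $k\in\{d,d+2\}$, and let $T\ge0$ be independent of $\vartheta_k$ with
$|ET-1|+E(T-1)^2\le C/d$. The choice $T=\chi_k^2/k$ is allowed, and makes $\sqrt{kT}\vartheta_k$ standard
normal. Taylor expansion at $t=1$ therefore gives, for every such $T$,
\begin{equation}\label{eq:replace}
|Ef(\sqrt{kT}\,\vartheta_k)-Ef(Z)|\le\frac Cd\left(\sup|f''|+\sup|f^{(4)}|\right).
\end{equation}

Let $u_m$ be one coordinate of $\mb s^m$. By \eqref{eq:parts}, $E[u_mf(u_m)]=Ef'(u_m^*)$, where
$u_m^*=\sqrt d\,r_m^*\vartheta_{d+2}$ and $r_m^*$ has the law of $r_m$ weighted by $r_m^2$. (This is the zero
bias transform \cite{gr}.) Spherical symmetry now gives the identity in \eqref{eq:kappa}, with
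\[
\kappa_m=Eg'\Big(\|\mb w^m\|u_m^*+\sum_{l\ne m}\|\mb w^l\|u_l\Big)
\]
and independent summands. By \eqref{eq:shell}, estimate \eqref{eq:replace} applies to $u_l$ with $k=d$ and to
$u_m^*$ with $k=d+2$. Replacing these $M$ variables by normal ones, one at a time, proves \eqref{eq:kappa}.

For an optimal assignment $\pi$, it follows that
\begin{equation}\label{eq:ei}
E[g_i(y_i)\mb s]=\kappa_{\pi(i)}\mb w_i+\mb e_i,\qquad
\|\mb e_i\|^2\le\frac C{d^2}\sum_{m\ne\pi(i)}\|\mb w_i^m\|^2.
\end{equation}
Orthogonality gives $\sum_{j\ne i}(E[g_i(y_i)y_j])^2\le\|\mb e_i\|^2$. Summing over $i$ proves
\eqref{eq:signal}. \qed
\end{proof}

The noise typically has norm of order $D/\sqrt N$. At a fixed point it is very unlikely to be much smaller.

\begin{lemma}\label{lem:ball}
Let $d$ be large, $0<\varepsilon<1$ and $N\ge C_\varepsilon D^2$, where $C_\varepsilon$ is large enough in terms
of $\varepsilon$, $M$, $K$ and $\G$. For every fixed $\mb W\in\mathcal O^D$ and $\tau$,
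\begin{equation}
P\left(\|\bm\xi(\mb W,\tau)\|\le\varepsilon D/\sqrt N\right)\le(C\varepsilon)^{0.9n}.
\end{equation}
\end{lemma}
\begin{proof}
Couple $\mb s$ to a standard normal vector $\mb Z$ by $\bm\theta^m=\mb Z^m/\|\mb Z^m\|$. Let $\mb v^\circ$ be
the vector \eqref{eq:v} computed from $\mb Z$ instead of $\mb s$. There are four steps.
\begin{enumerate}
\item \emph{The Gaussian case.} The coordinates $y_i^\circ$ of $\mb{WZ}$ are independent. Since the $g_i$ are
odd, the $v_{ij}^\circ$ are centered and uncorrelated. Let $\tilde g_i(x)=g_i(x)-E[Zg_i(Z)]x$. Then
$v_{ij}^\circ$ is the orthogonal sum of $\tilde g_i(y_i^\circ)y_j^\circ$ and of $y_i^\circ$ times a function of
$y_j^\circ$. Its variance is at least $E\tilde g_i(Z)^2\ge c$, by compactness of the unit sphere of $\G$.
Thus, for $\bm\eta\in\R^n$,
\begin{equation}\label{eq:24}
c\|\bm\eta\|\le\|\ip{\bm\eta}{\mb v^\circ}\|_2\le\|\ip{\bm\eta}{\mb v^\circ}\|_4\le C\|\bm\eta\|.
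\end{equation}
For the last inequality, treat the two terms of $v_{ij}^\circ$ separately. Apply Burkholder's bound
$\|\sum\Delta_j\|_4^2\le C\sum\|\Delta_j\|_4^2$ for martingale differences, first in $j$ and then in $i$.

\item \emph{Comparison on a large subspace.} We have $\|\mb s^m-\mb Z^m\|=|\sqrt d\,r_m-\|\mb Z^m\||$, so
$E\|\mb s-\mb Z\|^4\le C$. The matrix $(g_i(y_i)y_j)$ is an outer product and the $g_i$ are Lipschitz. Hence
\[
\|\mb v-\mb v^\circ\|\le C(\|\mb s\|+\|\mb Z\|)\|\mb s-\mb Z\|,\qquad E\|\mb v-\mb v^\circ\|^2\le CD.
\]
Discard the largest $\lfloor n/10\rfloor$ eigenvalues of the second moment matrix of $\mb v-\mb v^\circ$. This
leaves a subspace $\mathcal L$ of dimension at least $0.9n$ on which
$E\ip{\bm\eta}{\mb v-\mb v^\circ}^2\le C\|\bm\eta\|^2/D$.

\item \emph{The characteristic function.} Let $\bm\eta\in\mathcal L$, and let $X$ be the difference of two
independent copies of $\ip{\bm\eta}{\mb v}$. Apply the Paley--Zygmund inequality and \eqref{eq:24} to the
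Gaussian version of $X$, and then Chebyshev's inequality and step 2. For large $d$ we get
$P(c\|\bm\eta\|\le|X|\le C\|\bm\eta\|)\ge c$. The characteristic function $\varphi$ of $\mb v$ satisfies
$|\varphi(\bm\eta)|^2=E\cos X$. So there is $c_1>0$ such that
\[
|\varphi(\bm\eta)|\le e^{-c_1\|\bm\eta\|^2}\qquad(\bm\eta\in\mathcal L,\ \|\bm\eta\|\le c_1).
\]

\item \emph{Smoothing.} Let $\mb V$ be the projection of $\sqrt N\bm\xi$ to $\mathcal L$, and let $\bm\Gamma$
be an independent standard normal vector in $\mathcal L$. Then
\begin{align*}
P(\|\mb V\|\le\varepsilon D)&\le e^{D^2/2}Ee^{-\|\mb V\|^2/(2\varepsilon^2)}
=e^{D^2/2}Ee^{\mathrm i\ip{\bm\Gamma}{\mb V}/\varepsilon}\\
&\le e^{D^2/2}E\big|\varphi\big(\bm\Gamma/(\varepsilon\sqrt N)\big)\big|^N\\
&\le e^{D^2/2}\left[(1+2c_1/\varepsilon^2)^{-0.45n}+P(\|\bm\Gamma\|>c_1\varepsilon\sqrt N)\right].
\end{align*}
The last probability is at most $2^{n/2}e^{-c_1^2\varepsilon^2N/4}\le\varepsilon^n$ if $C_\varepsilon$ is large.
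Since $D^2/2\le2n$, the lemma follows. \qed
\end{enumerate}
\end{proof}

To pass from a fixed point to all points, we need a modulus of continuity. Put
$\mb a(g,\mb w):=(\Eh-E)[g(\ip{\mb w}{\mb s})\mb s]$.

\begin{lemma}\label{lem:mod}
Let $g$ be $1$-Lipschitz with $g(0)=0$, let $N\ge D^2$ and $0<\rho\le2$. Then
\begin{equation}
E\sup\|\mb a(g,\mb w)-\mb a(g,\mb w')\|\le C\rho\ln(4/\rho)\sqrt{D/N},
\end{equation}
where the supremum is over $\|\mb w\|,\|\mb w'\|\le2$ with $\|\mb w-\mb w'\|\le\rho$.
\end{lemma}
\begin{proof}
The supremum is that of $(\Eh-E)f$ over the functions
\[
f(\mb s)=[g(\ip{\mb w}{\mb s})-g(\ip{\mb w'}{\mb s})]\ip{\mb x}{\mb s},\qquad\|\mb x\|\le1.
\]
By symmetrization, it suffices to bound $N^{-1}E\sup_f|S_f|$, where $S_f=\sum_k\epsilon_kf(\mb s(k))$ and the
$\epsilon_k$ are independent signs. Condition on the radii, and let $R_k$ be the largest $r_m$ in sample $k$.
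Linear forms of $\mb s(k)$ with unit coefficient vector then have subgaussian norm at most $CR_k$.

Let $\delta(f,f')$ be the minimum of $\rho$ and the distance between the parameter triples of $f$ and $f'$. The
variable $(f-f')(\mb s(k))$ has subexponential norm at most $CR_k^2\delta(f,f')$. Bernstein's inequality gives
\[
P\Big(|S_f-S_{f'}|>C\delta(f,f')\Big[\big(t\textstyle\sum_kR_k^4\big)^{1/2}+t\max_kR_k^2\Big]\Big)\le2e^{-t}.
\]
The class contains $0$, has diameter at most $\rho$, and has metric entropy at most $3D\ln(C/x)$ at scale $x$.
Chaining for such mixed tails \cite[Theorem~3.5]{dirksen} bounds the conditional expectation of $\sup|S_f|$ by
\[
C\Big(\sum_kR_k^4\Big)^{1/2}\int_0^\rho\sqrt{D\ln(C/x)}\,\mathrm dx
+C\max_kR_k^2\int_0^\rho D\ln(C/x)\,\mathrm dx.
\]
Finally, $E\sum_kR_k^4\le CN$ and $E\max_kR_k^2\le(NE[R_1^8])^{1/4}\le CN^{1/4}$. The assumption $N\ge D^2$
gives $DN^{1/4}\le\sqrt{DN}$. \qed
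\end{proof}

The matrices of small error can be covered with only $0.6n$ parameters, against the $0.9n$ effective
equations of Lemma~\ref{lem:ball}.

\begin{lemma}\label{lem:net}
For $0<\rho<1$, the set $\mathcal S_\rho:=\{\mb W\in\mathcal O^D:\Err(\mb W)\le\rho^2/7200\}$ contains a
$\rho$-net in operator norm with at most $D!\,(C/\rho)^{0.6n}$ points.
\end{lemma}
\begin{proof}
Permute the rows according to an optimal assignment. The singular values $\sigma_i$ of the block diagonal part
of $\mb W$ lie in $[0,1]$, and
\[
\sum_i(1-\sigma_i)^2\le\sum_i(1-\sigma_i^2)=D\,\Err(\mb W).
\]
Polar decomposition of the blocks gives a block diagonal orthogonal $\mb B$ with
$\|\mb W-\mb B\|_F^2\le2D\,\Err(\mb W)$. At most $D/100$ singular values of $\mb W-\mb B$ exceed $\rho/6$. So
$\mb W$ is within $\rho/6$ of $\mb B+\mb X\mb Y^T$, where $\mb X$ and $\mb Y$ are
$D\times\lfloor D/100\rfloor$ matrices of norm at most $2$.

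The group $\mathcal O^d$ is covered by $(C/x)^{d(d-1)/2}$ operator norm balls of radius $x\le1$ \cite{szarek}.
Use this for the blocks of $\mb B$, and the volume bound for $\mb X$ and $\mb Y$. We obtain a cover by balls
of radius $\rho/2$, with exponent $Md(d-1)/2+D^2/50\le0.6n$. Choose one point of $\mathcal S_\rho$ from each
ball that meets it. \qed
\end{proof}

The four lemmas give the main theorem.

\begin{theorem}[Lower bound for ICA and a permutation]\label{thm:lower}
Fix $M\ge2$, $K$ and an admissible space $\G$. There are $c_0,C_0,d_0>0$ with the following property. Let
$d\ge d_0$, let $N\ge C_0d^2$, and let the spherical sources satisfy \eqref{eq:shell}. Then, with probability
at least $0.99$, every ICA solution $\mb W$ satisfies
\begin{equation}\label{eq:main}
\Err(\mb W)\ge c_0\min\{1,d^3/N\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\rho<1/4$ be a constant chosen below. The constants $C$ do not depend on it.
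\begin{enumerate}
\item Apply Lemma~\ref{lem:mod} to a basis of $\G$, once with radius $\rho$, and once with radius $2$ and
$\mb w'=\mb0$. By Markov's inequality, the corresponding bounds hold for all $g\in\G$ of norm at most $1$ on an
event of probability $0.995$. We work on this event.

\item Let $\mb F$ be the matrix with rows $\mb a(g_i,\mb w_i)$, so that
\[
\xi_{ij}=(\mb{FW}^T)_{ij}-\omega_{ij}(\mb{FW}^T)_{ji}.
\]
Let $\|\mb W\|,\|\mb W'\|\le2$ and $\|\mb W-\mb W'\|\le\rho$. Suppose that each $g_i$ and each $\omega_{ij}$
changes by at most $\rho$ from $\tau$ to $\tau'$. Then $\|\mb F\|_F\le CD/\sqrt N$ and
$\|\mb F-\mb F'\|_F\le C\rho\ln(1/\rho)D/\sqrt N$. Hence
\begin{equation}\label{eq:cont}
\|\bm\xi(\mb W,\tau)-\bm\xi(\mb W',\tau')\|\le C\rho\ln(1/\rho)D/\sqrt N.
\end{equation}

\item Take the net of Lemma~\ref{lem:net} for $\mb W$, a $\rho$-net for each $g_i$, and a grid of mesh $\rho/D$
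for each $\lambda_l$. The product net has at most $(D/\rho)^{CD}(C/\rho)^{0.6n}$ points.

\item Let a solution $(\mb W,\tau)$ violate \eqref{eq:main}, with $c_0$ a small multiple of $\rho^2$. Then
$\mb W\in\mathcal S_\rho$. By \eqref{eq:v} and \eqref{eq:signal},
\[
\|\bm\xi(\mb W,\tau)\|=\|E[\mb v]\|\le C\sqrt{c_0Dd/N}\le\rho D/\sqrt N.
\]
By \eqref{eq:cont}, some point of the net has $\|\bm\xi\|\le\varepsilon D/\sqrt N$ with
$\varepsilon=C\rho\ln(1/\rho)$.
\end{enumerate}
By Lemma~\ref{lem:ball}, such a point exists with probability at most
\[
(D/\rho)^{CD}\left[C\rho^{0.3}(\ln(1/\rho))^{0.9}\right]^n.
\]
Choose $\rho$ so that $\varepsilon<1$ and the bracket is at most $1/2$. Then choose $C_0$ as required by
Lemmas~\ref{lem:ball} and~\ref{lem:mod}. Since $n\ge D^2/4$, the probability is below $0.005$ for large $d$.
\qed
\end{proof}

\begin{note}
The theorem also holds after empirical whitening, that is, for outputs $\mb y=\mb{Us}$ with
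$\Eh[\mb{yy}^T]=\mb I$. Put $\eta=\sqrt{D/N}\le D^{-1/2}$. Including $g(x)=x$ in step 1 gives
$\|\Eh[\mb{ss}^T]-\mb I\|\le C\eta$, so $\|\mb U-\mb W\|\le C\eta$ for an orthogonal $\mb W$. Linear terms of
the $g_i$ now drop out of the equations, so we may assume $Eg'(Z)=0$ on $\G$. In \eqref{eq:ei} we then have
$|\kappa_{\pi(i)}|\le C(\eta+1/d)$. Thus \eqref{eq:signal} holds for $\mb U$ with the extra term
\[
C(\eta+1/d)\|\mb{UU}^T-\mb I\|_F=o(D/\sqrt N).
\]
Also, $\sqrt{\Err(\mb W)}\le\sqrt{\Err(\mb U)}+C\eta$. Step 4 goes through with one more use of
\eqref{eq:cont}, from $\mb U$ to $\mb W$.
\end{note}

\section{The Cost of the Separation Theorem}\label{sec:cost}
We first show that the factor $d^3$ comes from the two-step procedure, since the ISA task itself is easier.
We then compute the loss for $N\to\infty$, where more general contrasts can be treated.

\subsection{Direct Estimation}
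The estimator below uses the eigenmatrices of the fourth-order moments, an idea due to Cardoso
\cite{cardoso90}. Symmetric $D\times D$ matrices carry the Frobenius inner product.
\begin{enumerate}
\item Put $\mb X=\mb{zz}^T-\mb I$ and form the operator $\widehat\Sigma=\Eh[\mb X\otimes\mb X]$.
\item Let $\widehat\Pi$ project to the span of the $M$ eigenmatrices whose eigenvalues are farthest from $2$.
\item Draw a standard normal element $\bm\Gamma$ of the space of symmetric matrices. The rows of
$\widehat{\mb W}$ are the eigenvectors of $\widehat\Pi\bm\Gamma$, ordered by eigenvalue and grouped in
consecutive sets of $d$.
\end{enumerate}

We use the following case of a theorem of Tikhomirov \cite{tikh}. Let a centered random vector in $\R^p$ have
identity covariance, and let its unit projections have eighth moments at most $B$. For $N\ge2p$ independent
copies $X_k$, with probability at least $1-1/p$,
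\begin{equation}\label{eq:tikh}
\Big\|\frac1N\sum_kX_kX_k^T-I\Big\|\le C_B\Big(\frac1N\max_k\|X_k\|^2+\sqrt{p/N}\Big).
\end{equation}

\begin{theorem}\label{thm:direct}
Assume \eqref{eq:shell} and $|d\,\mathrm{Var}(r_m^2)-2|\ge1/K$ for every $m$. If $d\ge C$ and $N\ge Cd^2$, then
$\Err(\widehat{\mb W})\le Cd^2/N$ with probability at least $0.99$. Here $C$ depends only on $M$ and $K$.
\end{theorem}
\begin{proof}
Let $\mb P_m$ project to the $m$-th subspace. Write the diagonal blocks of a symmetric matrix $\mb B$ as
$b_m\mb I/\sqrt d+\mb B_m$, with $\mb B_m$ traceless. Then
\[
\ip{\mb B}{\mb X}=\sum_mb_m\sqrt d(r_m^2-1)+\sum_m(\mb s^m)^T\mb B_m\mb s^m
+2\sum_{m<l}(\mb s^m)^T\mb B_{ml}\mb s^l.
\]
The terms are uncorrelated, with variances
\[
b_m^2d\,\mathrm{Var}(r_m^2),\qquad\frac{2dE[r_m^4]}{d+2}\|\mb B_m\|_F^2,\qquad4\|\mb B_{ml}\|_F^2.
\]
So $\Sigma=E[\mb X\otimes\mb X]$ has the eigenmatrices $\mb P_m$, with eigenvalues at distance at least $1/K$
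from $2$. All its other eigenvalues are $2+O(1/d)$.

We also have $\|\ip{\mb B}{\mb X}\|_8\le C\|\mb B\|_F$. For the first sum this is \eqref{eq:shell}. For the
other terms it holds in the Gaussian case by hypercontractivity. It transfers to our sources because each term
is a product of radii times an independent function of the $\bm\theta^m$, and $E[r_m^{16}]\le C$.

Put $\delta=d/\sqrt N$. We shall use a bounded number of events, each of which can be given probability as
close to $1$ as needed by adjusting the constants. By \eqref{eq:shell}, all sampled radii satisfy
$r_m^4\le C(1+N^{1/4}/d)$, and hence $N^{-1}\max_k\|\mb X(k)\|_F^2\le C\delta$.

The operator $\Sigma$ may be singular. Take an independent centered normal $\mb Y$ with covariance
$(\|\Sigma\|+1)I-\Sigma$, and apply \eqref{eq:tikh} to the whitened versions of $\mb X+\mb Y$, $\mb X-\mb Y$
and $\mb Y$. The identity
\[
2\mb X\otimes\mb X=(\mb X+\mb Y)^{\otimes2}+(\mb X-\mb Y)^{\otimes2}-2\mb Y\otimes\mb Y
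\]
gives $\|\widehat\Sigma-\Sigma\|\le C\delta$. Let $\Pi$ project to the span of the $\mb P_m$. The Davis--Kahan
theorem, applied to $(\widehat\Sigma-2I)^2$ and $(\Sigma-2I)^2$, gives $\|\widehat\Pi-\Pi\|_F\le C\delta$.

Now $\mb B:=\Pi\bm\Gamma=\sum_mb_m\mb P_m/\sqrt d$ with independent standard normal $b_m$. We may assume that
$|b_m-b_l|\ge c$ for $m\ne l$, and that $\|\widehat\Pi\bm\Gamma-\mb B\|_F\le C\delta$. Let $\bm\Lambda$ be the
diagonal matrix of the ordered eigenvalues $b_{\pi(i)}/\sqrt d$ of $\mb B$. By the Hoffman--Wielandt
inequality,
\[
\frac1d\sum_{i,m}(b_m-b_{\pi(i)})^2\|\widehat{\mb w}_i^m\|^2
=\|\widehat{\mb W}\mb B-\bm\Lambda\widehat{\mb W}\|_F^2\le4\|\widehat\Pi\bm\Gamma-\mb B\|_F^2\le C\delta^2.
\]
The left side is at least $c^2M\,\Err(\widehat{\mb W})$. \qed
\end{proof}

\begin{note}
The quantity $d\,\mathrm{Var}(r^2)$ is $2$ for the Gaussian and $0$ for the sphere. It is $(4d+6)/(d+1)$ for
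the \emph{spherical Laplace} source, whose density is proportional to $e^{-\sqrt{d+1}\|\mb x\|}$.
Theorems~\ref{thm:lower} and~\ref{thm:direct} both apply to the last two sources.
\end{note}

\subsection{Regular Contrasts}
From now on, the sources are copies of one white log-concave spherical vector $\mb u=\sqrt d\,r\bm\theta$ of
finite Fisher information. Let $\bm\psi$ be its score, that is, minus the gradient of its log-density. Let
$\psi_*$ be the score of the coordinate $u_1$, so that $\psi_*(u_1)=E[\psi_1(\mb u)\mid u_1]$. Define
\begin{equation}
\gamma_d:=\tfrac1dE\|\bm\psi(\mb u)-\mb u\|^2,\qquad\gamma_1:=E(\psi_*(u_1)-u_1)^2.
\end{equation}
The Fisher information per coordinate is $1+\gamma_d$ for $\mb u$, and $1+\gamma_1$ for $u_1$.

If $N\,\Err(\mb W_N)$ converges in distribution as $N\to\infty$, we call the mean of the limit the
\emph{asymptotic error} of $\mb W_N$. Let $\mathcal B$ be the group of block diagonal orthogonal matrices.
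After a row permutation, an orthogonal matrix of small error has the form $e^{\mb Q}\mb B$. Here
$\mb B\in\mathcal B$, and $\mb Q$ is small and skew-symmetric with zero diagonal blocks. Moreover,
\begin{equation}\label{eq:local}
D\,\Err(e^{\mb Q}\mb B)=(1+o(1))\|\mb Q\|_F^2\qquad(\mb Q\to\mb0).
\end{equation}
The scores of the free parameters $Q_{ij}$ are, up to sign, $\psi_is_j-\psi_js_i$, where $\psi_i$ is the score
coordinate belonging to $s_i$. They are uncorrelated and have variance $2\gamma_d$. The Cram\'er--Rao bound for
the asymptotic error is therefore
\begin{equation}
R_{\mathrm{CR}}=\frac{D-d}{2\gamma_d}.
\end{equation}

Let $G$ be an even $C^2$ function whose second derivative has polynomial growth. It may depend on $d$ and on
the law of $\mb u$. Put
\[
g=G',\quad\beta=E[u_1g(u_1)],\quad\alpha=Eg'(u_1)-\beta,\quad\sigma^2=Eg(u_1)^2-\beta^2.
\]
Let $\mb W_N$ be a global minimizer of $J_N(\mb W)=\sum_i\Eh G(y_i)$ on $\mathcal O^D$. We call $G$
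\emph{regular} if $\alpha\ne0$ and $\Err(\mb W_N)\to0$ in probability. The next formula is of a type familiar
for $d=1$ \cite{tko}. The additional point here is that the bases inside the subspaces remain random in the
limit.

\begin{proposition}\label{prop:asy}
For a regular contrast $G$, the asymptotic error of $\mb W_N$ is
\begin{equation}
R_G=(D-d)\frac{\sigma^2}{2\alpha^2}\ge\frac{D-d}{2\gamma_1}.
\end{equation}
\end{proposition}
\begin{proof}
For $\mb B\in\mathcal B$, $\mb x=\mb{Bs}$ and indices $i,j$ in different blocks, put
\begin{align*}
\zeta_N(\mb B)&=\sqrt N\,\big(J_N(\mb B)-D\,EG(u_1)\big),\\
\chi_{N,ij}(\mb B)&=\sqrt N\,\Eh[g(x_i)x_j-g(x_j)x_i].
\end{align*}
These are centered empirical processes. Their summands are Lipschitz in $\mb B$ with a square-integrable
constant, so they converge jointly to continuous Gaussian processes $\zeta$ and $\chi$
\cite[Example~19.7]{vdv}. Changing the sign of the source containing $j$ preserves the summands of $\zeta_N$
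and changes the sign of those of $\chi_{N,ij}$. Hence $\zeta$ and $\chi$ are independent.

Write $\mb W_N=e^{\mb Q}\mb B_N$, after a row permutation. Expand the stationarity equations in $\mb Q$, using
the uniform law of large numbers for their derivatives. This gives
\begin{equation}\label{eq:lin}
0=N^{-1/2}\chi_{N,ij}(\mb B_N)+2\alpha Q_{ij}+o_P(\|\mb Q\|).
\end{equation}
Thus $\mb Q=O_P(N^{-1/2})$ and $J_N(\mb W_N)-J_N(\mb B_N)=O_P(1/N)$. It follows that $\mb B_N$ minimizes
$\zeta_N$ up to $o_P(1)$.

Suppose that $\zeta(\mb B)-\zeta(\mb B')$ has variance zero, and let $\mb x'=\mb B'\mb s=\mb{Rx}$. Then
$\sum G(x_i)-\sum G(x_i')$ is constant on the support. Taking Hessians gives
\[
\mb R\,\mathrm{diag}(G''(x_i))=\mathrm{diag}(G''(x_i'))\,\mb R.
\]
If a row of $\mb R$ had nonzero entries in two columns $i$ and $j$, then $G''(x_i)=G''(x_j)$ on the support.
Setting $x_j=0$ would make $g$ linear on the support of $u_1$, contrary to $\alpha\ne0$. So $\mb R$ is a signed
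permutation.

A continuous Gaussian process on a compact metric space with nondegenerate increments has an almost surely
unique minimizer \cite[Lemma~2.6]{kp}. Hence the minimizer $\mb B_*$ of $\zeta$ is unique up to signed
permutations, and these preserve $\sum\chi_{ij}^2$. By the argmax theorem, \eqref{eq:local} and \eqref{eq:lin},
the variable $ND\,\Err(\mb W_N)$ converges in distribution to $\sum\chi_{ij}(\mb B_*)^2/(4\alpha^2)$. The sum
has $D(D-d)$ terms. Each $\chi_{ij}(\mb B_*)$ has variance $2\sigma^2$, because $\mb B_*$ is independent of
$\chi$. This proves the formula.

Finally, $\alpha=E[(g(u_1)-\beta u_1)(\psi_*(u_1)-u_1)]$, so $\alpha^2\le\sigma^2\gamma_1$. \qed
\end{proof}

\subsection{The Sharp Constant for Log-Concave Sources}
By Proposition~\ref{prop:asy}, the \emph{efficiency} $R_{\mathrm{CR}}/R_G$ is at most $\gamma_1/\gamma_d$. Both
quantities can be arbitrarily small, so every error term below must be proportional to $\gamma_d$.

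\begin{proposition}\label{prop:fisher}
As $d\to\infty$, uniformly over white log-concave spherical vectors of finite Fisher information,
\begin{equation}
\gamma_1\le\frac{6+o(1)}d\,\gamma_d.
\end{equation}
\end{proposition}
\begin{proof}
It suffices to consider an arbitrary sequence of sources with $d\to\infty$. Write
$\bm\psi(\mb u)-\mb u=\sqrt d\,f(r)\bm\theta$ and $X=\sqrt d\,\theta_1$. Then $u_1=rX$ and
\begin{equation}\label{eq:f}
E[f^2]=\gamma_d,\qquad E[rf]=0,\qquad\sqrt{\gamma_1}=\|E[fX\mid u_1]\|_2.
\end{equation}
Let $p$, $q$ and $\phi$ be the densities of $u_1$, $X$ and $Z$, and put $L=d^{1/5}$. We have
$q(x)\propto(1-x^2/d)^{(d-3)/2}$. Uniformly on $|x|\le2L$, this gives
\begin{equation}\label{eq:q}
q/\phi\to1,\qquad(\ln q)'=-(1+o(1))x,\qquad(\ln q)''=O(1).
\end{equation}
Let $I=\{0.9\le r\le1.1\}$. We split $fX$ in \eqref{eq:f} according to the three events
\[
A_0=I\cap\{|u_1|\le L\},\qquad A_1=\{|X|>L/1.1\}\setminus A_0,\qquad A_2=(A_0\cup A_1)^c.
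\]
\begin{enumerate}
\item \emph{The event $A_1$.} Since $r$ and $X$ are independent and $X$ is uniformly subgaussian,
\[
\|E[fX1_{A_1}\mid u_1]\|_2^2\le\gamma_dE[X^21_{\{|X|>L/1.1\}}]=\gamma_d\,o(1/d).
\]

\item \emph{The event $A_2$.} Here $r\notin[0.9,1.1]$ and $|X|\le L$. Given $u_1=x$, the density of $r$ at $t$
is proportional to $\mu(t)q(x/t)/t$. Compare it with its value at $t/\lambda$, where $\lambda=1.05$ if $t>1.1$
and $\lambda=0.95$ if $t<0.9$. For $|x/t|\le L$, estimates \eqref{eq:mode} and \eqref{eq:q} bound the ratio by
$Ce^{-cd+2L^2}$. Integration gives $P(A_2\mid u_1)\le Ce^{-cd+2L^2}$. By the conditional Cauchy--Schwarz
inequality,
\[
\|E[fX1_{A_2}\mid u_1]\|_2^2\le\gamma_d\,Ce^{-cd+2L^2}=\gamma_d\,o(1/d).
\]

\item \emph{The event $A_0$.} Put $h_t(x)=t^{-3}q(x/t)$. For $|x|\le L$,
\[
E[fX1_{A_0}\mid u_1=x]=\frac{x}{p(x)}E[1_Ifr\,h_r(x)].
\]
On $I$, Taylor's formula and \eqref{eq:q} give
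\[
h_r(x)=q(x)+(r-1)\dot h(x)+O\big((r-1)^2(1+x^4)e^{-x^2/2.42}\big),
\]
where $\dot h=-3q-xq'\to(x^2-3)\phi$. Also $p(x)\ge E[1_Iq(x/r)/r]$. Hence $p(x)\ge ce^{-x^2/1.62}$ for
$|x|\le L$, and $\liminf p\ge\phi$ pointwise.

Let $\|k\|_*^2=\int_{-L}^Lx^2k(x)^2/p(x)\,\mathrm dx$. Since $2/2.42>1/1.62$, the three functions of $x$ in the
expansion are bounded in this norm, and dominated convergence gives
\[
\limsup\|\dot h\|_*^2\le E[Z^2(Z^2-3)^2]=6.
\]
Their coefficients are controlled by \eqref{eq:mom}, \eqref{eq:f} and Cauchy--Schwarz:
\begin{align*}
|E[1_Ifr]|=|E[1_{I^c}fr]|&=\sqrt{\gamma_d}\,O(1/d),\\
|E[1_Ifr(r-1)]|&\le\sqrt{\gamma_d}\,\big(d^{-1/2}+O(1/d)\big),\\
E[1_I|f|r(r-1)^2]&=\sqrt{\gamma_d}\,O(1/d).
\end{align*}
So $\|E[fX1_{A_0}\mid u_1]\|_2\le(\sqrt6+o(1))\sqrt{\gamma_d/d}$.
\end{enumerate}
The triangle inequality completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:six}
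Let $e_d$ be the supremum of $R_{\mathrm{CR}}/R_G$ over all white log-concave spherical laws on $\R^d$ of finite
Fisher information and all regular even contrasts $G$. Then
\begin{equation}
\frac{6d}{(d+3)(d+8)}\le e_d\le\frac{6+o(1)}d.
\end{equation}
For spherical Laplace sources, maximum likelihood ISA has asymptotic error $(M-1)d^2/2$, whereas the infimum of
$R_G$ is $(1+o(1))(M-1)d^3/12$.
\end{theorem}
\begin{proof}
The upper bound follows from Propositions~\ref{prop:asy} and~\ref{prop:fisher}.

For the spherical Laplace source, $\|\bm\psi\|^2=d+1$, so $\gamma_d=1/d$ and $R_{\mathrm{CR}}=(M-1)d^2/2$. The
subspaces are identifiable and range over a compact set. The log-likelihood is Lipschitz in them, and the
model is differentiable in quadratic mean. Maximum likelihood is thus consistent and attains $R_{\mathrm{CR}}$
\cite[Theorem~5.39]{vdv}.

The variable $\sqrt{d+1}\|\mb u\|$ has the gamma distribution of shape $d$. Therefore
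\[
E[u_1^4]=\frac{3(d+3)}{d+1},\qquad E[u_1^6]=\frac{15(d+3)(d+5)}{(d+1)^2}.
\]
Take $G(x)=-x^4/4$. Then $\alpha=6/(d+1)$ and $\sigma^2=6(d+3)(d+8)/(d+1)^2$. Since
$E[y_i^4]=3+\frac6{d+1}\sum_m\|\mb w_i^m\|^4$, the population cost is minimal exactly when $\Err(\mb W)=0$. So
$G$ is regular, by the uniform law of large numbers, and
\[
R_G=(M-1)d(d+3)(d+8)/12.
\]
This gives the lower bound on $e_d$. Together with the upper bound, it also gives the last claim. \qed
\end{proof}

\begin{note}
Log-concavity cannot simply be dropped from Proposition~\ref{prop:fisher}. For the white multivariate Student
distribution with $\nu>2$ degrees of freedom, $\gamma_d=(2d+4)/((\nu-2)(\nu+d+2))$. Thus
$\gamma_1/\gamma_d\to3/(\nu+3)$ as $d\to\infty$.
\end{note}

\subsection{Summary of the Bounds}
Table~\ref{tab:sum} collects the results. Its first row holds with probability $0.99$, for fixed $M$, large $d$
and $N\ge Cd^2$. The other rows give asymptotic errors for identically distributed sources and regular
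contrasts.

\begin{table}
\centering
\caption{Errors for spherical sources.}\label{tab:sum}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Setting & ICA and a permutation & Direct ISA\\
\hline
Theorems~\ref{thm:lower} and~\ref{thm:direct} & $\ge c\min\{1,d^3/N\}$ & $\le Cd^2/N$\\
Log-concave, $\gamma_d<\infty$ & $\ge(1-o(1))\frac d6R_{\mathrm{CR}}$ & bound $R_{\mathrm{CR}}$\\
Laplace, best contrast & $\sim(M-1)d^3/12$ & $(M-1)d^2/2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
Spherical sources satisfy the condition of the Separation Theorem of \cite{spl06} with equality. Nevertheless,
the theorem has no finite-sample version with a loss independent of $d$ for the ICA methods considered here.
On thin-shell sources that meet the variance condition, these methods keep a constant error throughout
$Cd^2\le N\le d^3$, while order $d^2$ samples suffice for a direct method. For identically distributed
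log-concave spherical sources and regular contrasts, the smallest asymptotic loss is a factor $(1+o(1))d/6$.

The lower bounds concern costs built from single outputs, as in the Separation Theorem, followed only by a
permutation. They do not cover criteria that use cross-cumulants, or a later refinement of the subspaces.
Theorem~\ref{thm:lower} also leaves out polynomial nonlinearities, which are treated only for $N\to\infty$, and
entropy estimators whose complexity grows with $N$. The dependence on $M$ at finite $N$ and the exact value of
$e_d$ remain open.

\begin{thebibliography}{99}
\bibitem{comon} Comon, P.: Independent component analysis, a new concept? Signal Processing \textbf{36} (1994)
287--314

\bibitem{fastica} Hyv\"arinen, A.: Fast and robust fixed-point algorithms for independent component analysis.
IEEE Trans. Neural Networks \textbf{10} (1999) 626--634

\bibitem{cardoso98} Cardoso, J.-F.: Multidimensional independent component analysis. In: Proc. ICASSP (1998)

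\bibitem{hh} Hyv\"arinen, A., Hoyer, P.: Emergence of phase- and shift-invariant features by decomposition of
natural images into independent feature subspaces. Neural Computation \textbf{12} (2000) 1705--1720

\bibitem{spl06} Szab\'o, Z., P\'oczos, B., L\H{o}rincz, A.: Separation theorem for independent subspace
analysis with sufficient conditions. arXiv:math/0603535 (2006)

\bibitem{spl12} Szab\'o, Z., P\'oczos, B., L\H{o}rincz, A.: Separation theorem for independent subspace
analysis and its consequences. Pattern Recognition \textbf{45} (2012) 1782--1791

\bibitem{tko} Tichavsk\'y, P., Koldovsk\'y, Z., Oja, E.: Performance analysis of the FastICA algorithm and
Cram\'er--Rao bounds for linear independent component analysis. IEEE Trans. Signal Processing \textbf{54}
(2006) 1189--1203

\bibitem{auddy} Auddy, A., Yuan, M.: Large dimensional independent component analysis: statistical optimality
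and computational tractability. arXiv:2303.18156 (2023)

\bibitem{ricci} Ricci, F., Bardone, L., Goldt, S.: Feature learning from non-Gaussian inputs: the case of
independent component analysis in high dimensions. arXiv:2503.23896 (2025)

\bibitem{lahat} Lahat, D., Cardoso, J.-F., Messer, H.: Blind separation of multi-dimensional components via
subspace decomposition: performance analysis. IEEE Trans. Signal Processing \textbf{62} (2014) 2894--2905

\bibitem{df} Diaconis, P., Freedman, D.: Asymptotics of graphical projection pursuit. Ann. Statist.
\textbf{12} (1984) 793--815

\bibitem{bobkov} Bobkov, S.G.: Spectral gap and concentration for some spherically symmetric probability
measures. In: Geometric Aspects of Functional Analysis. Lecture Notes in Math. 1807, Springer (2003) 37--43

\bibitem{rv} Rudelson, M., Vershynin, R.: The Littlewood--Offord problem and invertibility of random matrices.
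Adv. Math. \textbf{218} (2008) 600--633

\bibitem{gr} Goldstein, L., Reinert, G.: Stein's method and the zero bias transformation with application to
simple random sampling. Ann. Appl. Probab. \textbf{7} (1997) 935--952

\bibitem{dirksen} Dirksen, S.: Tail bounds via generic chaining. Electron. J. Probab. \textbf{20} (2015), no.~53

\bibitem{szarek} Szarek, S.J.: Metric entropy of homogeneous spaces. Banach Center Publ. \textbf{43} (1998)
395--410

\bibitem{cardoso90} Cardoso, J.-F.: Eigen-structure of the fourth-order cumulant tensor with application to the
blind source separation problem. In: Proc. ICASSP (1990)

\bibitem{tikh} Tikhomirov, K.: Sample covariance matrices of heavy-tailed distributions. Int. Math. Res. Not.
(2018) 6254--6289

\bibitem{vdv} van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)

\bibitem{kp} Kim, J., Pollard, D.: Cube root asymptotics. Ann. Statist. \textbf{18} (1990) 191--219
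\end{thebibliography}

\end{document}
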